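# A short proof of the limit law of the local linear conditional hazard estimate for independent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the asymptotic normality of the local linear estimator of the conditional hazard function, for independent observations of a scalar response and a functional covariate. The result was stated by Bouanani, Guendouzi and Chemikh. Their statement contains an impossible bandwidth condition and errors in the bias, so we prove a corrected version, under second-order smoothness of the model and non-degeneracy of the local design. With a deterministic centring, the limit law holds whenever $h_K,h_T\to0$ and $nh_T\phi_x(h_K)\to\infty$. The centring may be replaced by the explicit second-order bias when $nh_T\phi_x(h_K)(h_T^4+h_K^4)$ is bounded, and an example shows that this restriction cannot simply be omitted. The proof reduces the estimator, in one step, to an average of independent variables.

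*AMS Subject Classification:* 62G05, 62G20, 62N02.

*Key words and phrases:* Functional data, Local linear estimation, Conditional hazard function, Asymptotic normality, Equivalent kernel.

## 1. INTRODUCTION

Statistical methods for samples of curves are now well developed; see Ramsay and Silverman [17] and, for nonparametric models, Ferraty and Vieu [12]. One way to describe the effect of such a covariate on a lifetime is the conditional hazard function. Kernel estimation of a hazard rate begins with Watson and Leadbetter [18]. With a functional covariate, consistency is due to Ferraty et al. [11] and asymptotic normality to Quintela-del-Río [16].

Local linear smoothing (Fan and Gijbels [9]) was adapted to functional regression by Baíllo and Grané [1] and Barrientos-Marin et al. [2], and to conditional densities and distributions by Demongeot et al. [6, 7]. Limit laws for such estimators appear in Zhou and Lin [19] and Bouanani et al. [5]. The corresponding hazard estimator was studied by Massim and Mechab [14] and Merouan et al. [15]. Its asymptotic normality for independent data is the main theorem of Bouanani, Guendouzi and Chemikh [4]. Goutal et al. [13] consider mixing data.

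The numerator and denominator of this estimator are double sums. In [4] they are centred at their expectations, so moments of products of dependent sums must be controlled. This takes two nested decompositions, five variance and covariance estimates from [15], and further lemmas from [8] and [19].

None of this is needed. The estimator is a rational function of six single averages. Four of them have bounded summands, and their fluctuations are smaller than those of the estimator by a factor $\sqrt{h_T}$. Replacing these four by their means leaves an average of independent variables. Lindeberg's theorem gives its limit law, and Taylor's formula gives its mean. No covariance and no moment of a double sum is ever computed.

The ingredients are classical. The dominance of the density part of a hazard estimator goes back to [18], and the replacement of local linear weights by a deterministic *equivalent kernel* is standard [9]. Lindeberg's theorem is also the last step in [4]. What we add is the single reduction (9), which removes the random weights and the random denominator together, and the corrections to the statement.

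Section 2 defines the estimator, and Section 3 lists the hypotheses and compares them with those of [4]. Section 4 contains the theorem and its proof. Section 5 treats confidence intervals. Section 6 gives counterexamples that motivate the corrections. The lemmas are proved in Section 7.

## 2. MODEL AND ESTIMATOR

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathfrak F\times\mathbb R$, where $(\mathfrak F,d)$ is a semi-metric space. Write $L^z$ and $g^z$ for the distribution function and density of $Y$ given $X=z$. Fix $(x,y)$ with $L^x(y)<1$. The quantity to be estimated is
$$h^x(y)=\frac{g^x(y)}{1-L^x(y)}.$$

Let $\beta(\cdot,\cdot)$ and $\rho(\cdot,\cdot)$ be real locating functions with $|\rho(x,z)|=d(x,z)$. Let $K$ be a kernel, $T$ a distribution function with density $T'$, and $h_K,h_T$ two deterministic bandwidths. Put
$$\beta_i=\beta(X_i,x),\qquad K_i=K\big(\rho(x,X_i)/h_K\big),\qquad w_{ij}=\beta_i(\beta_i-\beta_j)K_iK_j,$$
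$$U_j=\frac1{h_T}T'\Big(\frac{y-Y_j}{h_T}\Big),\qquad S_j=1-T\Big(\frac{y-Y_j}{h_T}\Big).$$
The local linear estimators of $h^x(y)$ and $L^x(y)$ are
$$\widehat h^x(y)=\frac{\sum_{i,j}w_{ij}U_j}{\sum_{i,j}w_{ij}S_j},\qquad \widehat L^x(y)=1-\frac{\sum_{i,j}w_{ij}S_j}{\sum_{i,j}w_{ij}}. \tag{1}$$
They may be defined arbitrarily when a denominator vanishes, an event whose probability will tend to $0$.

## 3. HYPOTHESES AND NOTATIONS

Symbols without an index refer to the generic pair $(X,Y)$. Thus $\beta=\beta(X,x)$, $\rho=\rho(x,X)$ and, inside expectations, $K=K(\rho/h_K)$. Set
$$B(x,r)=\{z:|\rho(x,z)|\le r\},\qquad \phi_x(r)=\mathbb P(|\rho|\le r),\qquad \phi=\phi_x(h_K),\qquad r_n=\sqrt{nh_T\phi}.$$
Primes on $L^z$ and $g^z$ denote derivatives in the response variable, and $C$ denotes a generic constant.

**(H1): On the law of the covariate and the regularity of the model.**

- (i) $\phi_x(r)>0$ for all $r>0$. As $r\to0$, the law of $\rho/r$ given $|\rho|\le r$ converges weakly to a probability measure $\mu$ on $[-1,1]$.
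- (ii) For $z$ in some ball $B(x,r_0)$, the densities $g^z$ are uniformly bounded on $\mathbb R$. Their first two derivatives exist and are uniformly bounded on a fixed neighbourhood of $y$, and the functions $(g^z)''$ are equicontinuous at $y$.
- (iii) For $l\in\{0,2\}$ let
$$G_l=\mathbb E\big[(L^X)^{(l)}(y)-(L^x)^{(l)}(y)\mid\beta,\rho\big],\qquad \Lambda_l=\mathbb E\big[(g^X)^{(l)}(y)-(g^x)^{(l)}(y)\mid\beta,\rho\big].$$
There are constants $G',G'',\Lambda',\Lambda''$ such that, uniformly on $\{|\rho|\le r\}$ as $r\to0$,
$$G_0=G'\beta+\tfrac12G''\beta^2+o(r^2),\qquad \Lambda_0=\Lambda'\beta+\tfrac12\Lambda''\beta^2+o(r^2),\qquad G_2,\Lambda_2=o(1).$$

Part (i) is the signed version of the small ball condition of Ferraty et al. [10]. Suppose that $G_l,\Lambda_l$ are functions of $\beta$ alone, as when $\rho=\beta$, and vanish at $0$. Then (iii) holds as soon as $G_0,\Lambda_0$ are twice differentiable at $0$ and $G_2,\Lambda_2$ are continuous there.

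**(H2): On the locating functions.** As $r\to0$,
$$\sup_{z\in B(x,r)}|\beta(z,x)-\rho(x,z)|=o(r).$$

**(H3): On the kernels.**

- (i) $K$ is nonnegative, continuous on $[-1,1]$, and zero elsewhere.
- (ii) $\int tT'(t)\,dt=0$, $\ \tau:=\int t^2T'(t)\,dt<\infty$ and $R:=\int T'(t)^2dt<\infty$.

**(H4): On the design and the bandwidths.**

- (i) $\Delta:=Z_0Z_2-Z_1^2>0$, where $Z_k=\int u^kK(u)\,d\mu(u)$.
- (ii) $h_K\to0$, $h_T\to0$ and $r_n\to\infty$.

**Remark 1 (changes from [4]).** Hypothesis (H4)(ii) of [4] includes $n/(h_T\phi^2)\to0$. This cannot hold, since $\phi\le1$ and $h_T\to0$, so the theorem as printed is vacuous. We delete this condition. We also do without $n\phi^2\to0$, the global comparison of $|\beta|$ with $|\rho|$, the monotonicity of $K$, and $K(1)>0$.

In the other direction, (H1)(ii)–(iii) and (H3)(ii) say more than is printed in [4]. There, $G_l$ and $\Lambda_l$ have $x$ in both terms, are conditioned on $\beta$ only, and are assumed once differentiable. We have written out what a second-order bias formula relies on: a centred kernel $T'$, uniform smoothness in $y$, and second-order expansions in $\beta$. Example 3 shows that conditioning on $\beta$ alone is insufficient. Finiteness of $R$ is implicit in the variance formula.

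**Remark 2 (the design condition).** We take the function $\Psi_x$ of [4] to be the distribution function of $\mu$. Integration by parts then turns the constants of [4] into
$$C_j=\int K^j\,d\mu,\qquad Z(1,2)=Z_2,$$
in agreement with the identity $C_j=\lim\mathbb E(K^j)/\phi$ in [4, Section 5]. With the same convention for the small ball probabilities, the first half of (H4)(i) in [4] gives $Z_2>0$. Its second half is
$$h_K\,\mathbb E\big[\beta\mathbf 1_{|\rho|\le h_K}\big]=o\big(\mathbb E\big[\beta^2\mathbf 1_{|\rho|\le h_K}\big]\big). \tag{2}$$
Dividing by $h_K^2\phi$ and using (H2), we get $\int u\,d\mu=0$. Hence $\mu$ is not a point mass, and for $K>0$ on $[-1,1]$ the Cauchy–Schwarz inequality gives our (H4)(i). Some non-degeneracy is unavoidable: if $\beta=0$ almost surely near $x$, then (1) reads $0/0$.

## 4. MAIN RESULTS

Define the equivalent kernel and its two constants by
$$K^*(u)=\frac{(Z_2-Z_1u)K(u)}{\Delta},\qquad \kappa_V=\int (K^*)^2d\mu,\qquad \kappa_B=\int u^2K^*(u)\,d\mu(u).$$

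**Theorem 1.** *Assume (H1)–(H4), and put*
$$V(x,y)=\frac{h^x(y)}{1-L^x(y)}\,\kappa_V\int T'(t)^2dt,$$
$$B_n(x,y)=\frac{\tau\big[(g^x)''(y)+h^x(y)(L^x)''(y)\big]h_T^2+\kappa_B\big[\Lambda''+h^x(y)G''\big]h_K^2}{2\,(1-L^x(y))}.$$

*(a) There is a deterministic sequence $B_n^*=B_n(x,y)+o(h_T^2+h_K^2)$ such that*
$$\sqrt{nh_T\phi_x(h_K)}\,\Big(\widehat h^x(y)-h^x(y)-B_n^*\Big)\xrightarrow{D}\mathcal N\big(0,V(x,y)\big). \tag{3}$$

*(b) If $r_n(h_T^2+h_K^2)$ is bounded, then (3) holds with $B_n(x,y)$ in place of $B_n^*$.*

*(c) If $Z_1=0$, then $\kappa_V=C_2/C_1^2$ and $\kappa_B=Z(1,2)/C_1$. This is the case when (2) holds and $K$ is even and absolutely continuous on $[-1,1]$.*

**Remark 3.** Parts (b) and (c) give Theorem 1 of [4], with the same rate and variance and with the bias corrected. The bias printed in [4] has a minus sign before $h^x(y)$, has $(L^x)''$ in place of $(g^x)''$, and has first derivatives in place of $G''$ and $\Lambda''$. Part (b) covers the bandwidths that balance squared bias and variance, and all smaller ones. Part (a) also covers the remaining bandwidths, for which centring at $B_n(x,y)$ can fail (Example 2).

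To remove the centring, assume

**(H5)** $\ r_nB_n^*\to0$.

When $r_n(h_T^2+h_K^2)$ is bounded, this is equivalent to $r_nB_n(x,y)\to0$.

**Corollary 1.** *Assume (H1)–(H5), $Z_1=0$ and $g^x(y)>0$. With the estimators $\widehat\phi$ and $\widehat V$ of Section 5,*
$$\sqrt{nh_T\widehat\phi/\widehat V}\,\big(\widehat h^x(y)-h^x(y)\big)\xrightarrow{D}\mathcal N(0,1).$$

**Proof of Theorem 1.** For a function $f$ of $(X,Y)$, which may depend on $n$, write
$$\widehat M(f)=\frac1{n\phi}\sum_{i=1}^nK_if_i,\qquad M(f)=\mathbb E\,\widehat M(f)=\frac{\mathbb E(Kf)}{\phi}.$$
Put $b=\beta/h_K$. Dividing both double sums in (1) by $(n\phi h_K)^2$ gives
$$\widehat h^x(y)=\frac{\widehat M(b^2)\widehat M(U)-\widehat M(b)\widehat M(bU)}{\widehat D},\qquad \widehat D=\widehat M(b^2)\widehat M(S)-\widehat M(b)\widehat M(bS). \tag{4}$$
We centre at the same expression without the hats. That is, we set
$$\ell=M(b^2)-M(b)\,b,\qquad D=M(\ell S),\qquad h^x(y)+B_n^*=\frac{M(\ell U)}{D}. \tag{5}$$

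By (H2), $b-\rho/h_K\to0$ uniformly on $\{|\rho|\le h_K\}$. So $b$ and $\ell$ are uniformly bounded on this event for large $n$, and (H1)(i) gives
$$\frac{\mathbb E(K^jb^k)}{\phi}\to\int u^kK^j(u)\,d\mu(u)\qquad(j\ge1,\ k\ge0). \tag{6}$$
From the definition of $\ell$ and (6),
$$M(\ell b)=0,\qquad M(\ell)\to\Delta,\qquad M(\ell b^2)\to\Delta\kappa_B,\qquad M(K\ell^2)\to\Delta^2\kappa_V. \tag{7}$$

We use two lemmas, proved in the Appendix. The first is the central limit theorem for one average of independent variables, and the second is a Taylor expansion.

**Lemma 1.** *Under (H1)–(H4),*
$$r_n\big(\widehat M(\ell U)-M(\ell U)\big)\xrightarrow{D}\mathcal N\big(0,\Delta^2\kappa_V\,g^x(y)R\big).$$

**Lemma 2.** *Under (H1)–(H4), $D\to\Delta(1-L^x(y))>0$ and $B_n^*=B_n(x,y)+o(h_T^2+h_K^2)$.*

If $f$ is uniformly bounded on $\{|\rho|\le h_K\}$, then
$$\operatorname{Var}\widehat M(f)\le\frac{\mathbb E(K^2f^2)}{n\phi^2}\le\frac C{n\phi}=\frac{Ch_T}{r_n^2},\qquad\text{so}\qquad \widehat M(f)-M(f)=o_P(r_n^{-1}). \tag{8}$$
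This applies to $f=b,\ b^2,\ S,\ bS$, whose means $M(f)$ are bounded. Hence also $\widehat D-D=o_P(r_n^{-1})$, and $\widehat D>D/2$ with probability tending to $1$. On this event, (4) and (5) give the identity
$$\begin{aligned}\widehat h^x(y)-h^x(y)-B_n^*={}&\frac{\widehat M(\ell U)-M(\ell U)}{D}\\&+\Big[\frac{\widehat M(b^2)}{\widehat D}-\frac{M(b^2)}D\Big]\widehat M(U)-\Big[\frac{\widehat M(b)}{\widehat D}-\frac{M(b)}D\Big]\widehat M(bU).\end{aligned} \tag{9}$$

Both square brackets are $o_P(r_n^{-1})$. Since $U\ge0$ and $\mathbb E(U\mid X)\le\sup_v g^X(v)\le C$ near $x$, the factors $\widehat M(U)$ and $\widehat M(bU)$ are bounded in $L^1$. The second line of (9) is therefore $o_P(r_n^{-1})$. Lemmas 1 and 2 and Slutsky's theorem give (3), with variance
$$\frac{\kappa_V\,g^x(y)R}{(1-L^x(y))^2}=V(x,y).$$
This proves (a).

Under the condition in (b), $r_n(B_n^*-B_n(x,y))\to0$, which proves (b).

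If $Z_1=0$, then $K^*=K/C_1$, which gives the constants in (c). The last assertion of (c) is the following lemma.

**Lemma 3.** *Assume (H1)(i), (H2), (2) and $h_K\to0$. If $K$ is even and absolutely continuous on $[-1,1]$, then $Z_1=0$.* $\qquad\square$

## 5. CONFIDENCE BANDS

Suppose that $Z_1=0$, and consider the plug-in estimators
$$\widehat\phi=\frac1n\#\{i:|\rho(x,X_i)|\le h_K\},\qquad \widehat C_j=\frac1{n\widehat\phi}\sum_{i=1}^nK_i^j,\qquad \widehat V=\frac{\widehat h^x(y)}{1-\widehat L^x(y)}\,\frac{\widehat C_2}{\widehat C_1^2}\,R.$$

**Proof of Corollary 1.** The ratio $\widehat\phi/\phi$ has mean $1$ and variance at most $1/(n\phi)\to0$. By (6), (8) and Lemma 2,
$$\widehat C_j=\frac{\phi}{\widehat\phi}\,\widehat M(K^{j-1})\xrightarrow{P}C_j,\qquad 1-\widehat L^x(y)=\frac{\widehat D}{\widehat M(b^2)\widehat M(1)-\widehat M(b)^2}\xrightarrow{P}1-L^x(y).$$
By (3), $\widehat h^x(y)$ is consistent. Hence $\widehat V\xrightarrow{P}V(x,y)>0$, and the claim follows from (3), (H5) and Slutsky's theorem. $\square$

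Let $u_{1-\xi/2}$ be the standard normal quantile of order $1-\xi/2$. Under the assumptions of Corollary 1, the pointwise interval
$$\widehat h^x(y)\pm u_{1-\xi/2}\sqrt{\frac{\widehat V}{nh_T\widehat\phi}}$$
has asymptotic coverage $1-\xi$. The factor $h_T$ is missing from the interval displayed in [4].

## 6. EXAMPLES

These examples explain the corrections and play no part in the proof. In all of them $T'$ is smooth, even and compactly supported. Unless stated otherwise, $K(u)=c-|u|$ on $[-1,1]$ with $c>1$, $X$ is uniform on $[-1,1]$, $x=0$ and $\beta=\rho=X$. Note that if $Y$ is independent of $X$, then (5) reduces to $h^x(y)+B_n^*=\mathbb EU/\mathbb ES$.

**Example 1 (the bias formula).** Let $Y$ be independent of $X$ and exponential with rate $2$, and let $y>0$. For small $h_T$ we have $\mathbb EU=2\,\mathbb ES$, so $B_n^*=0$, in agreement with $B_n(x,y)=0$. The formula in [4] gives $2\tau h_T^2$, or $8\tau h_T^2$ if $(g^x)''$ is restored but the minus sign is kept. By (3), either centring is wrong unless $r_nh_T^2\to0$.

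**Example 2 (the restriction in (b)).** Let $Y$ be independent of $X$, with median $y=0$ and a bounded density equal to $\frac12+v^4$ near $0$. Then $B_n(x,y)=0$, both in our formula and in that of [4]. For small $h_T$, however,
$$B_n^*=2h_T^4\int t^4T'(t)\,dt.$$
Take $h_K=n^{-0.6}$ and $h_T=n^{-0.04}$. Then $r_n=n^{0.18}$ and $r_nB_n^*\to\infty$. By (3), the statistic centred at $B_n(x,y)$ tends to infinity in probability.

**Example 3 (conditioning on $\beta$ alone).** Let $X=(s,e)$, where $s$ is uniform on $[-1,1]$ and $e$ is an independent fair sign. Take $x=(0,1)$, $y=0$ and
$$\beta=s,\qquad \rho=s\big(1+\tfrac12e|s|^{1/4}\big),\qquad g^X=q+e|s|^{1/4}p.$$
Here $q$ is the standard normal density, and $p$ is smooth, even and compactly supported, with $|p|\le q$, $\int p=0$ and $p(0)\ne0$. If one conditions on $\beta$ alone, all the $G_l$ and $\Lambda_l$ vanish.

All our hypotheses hold except the expansion of $\Lambda_0$. The proofs of Lemma 1 and of the convergence of $D$ need only $\Lambda_0=o(1)$ in its place, so (3) holds with the centring (5). By symmetry $M(b)=0$, and therefore
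$$B_n^*=2p(0)\,\frac{M(e|s|^{1/4})}{M(1)}+O(h_T^2).$$
Changing $e$ from $-1$ to $1$ never increases $K$, and decreases it by $|s|^{5/4}/h_K$ when $|s|\le h_K/2$. Hence $|M(e|s|^{1/4})|\ge h_K^{1/2}/C$. For $h_T=h_K$, the bias is thus of order at least $h_K^{1/2}$ rather than $h_K^2$.

**Example 4 (a kernel that is not even).** Let $K(u)=2-u$ on $[-1,1]$. Condition (2) holds, but $Z_1=-1/3$ and $K^*(u)=3(4-u^2)/11$. Then $\kappa_V=609/605$, whereas $C_2/C_1^2=13/12$.

## 7. APPENDIX

Throughout, remainders that depend on $X$ are uniform on $\{|\rho|\le h_K\}$. The weight $K\ell$ is a uniformly bounded function of $(\beta,\rho)$ and vanishes outside this event.

**Proof of Lemma 1.** We use Lindeberg's theorem [3, Theorem 27.2] in the following form. For each $n$, let $\zeta_1,\dots,\zeta_n$ be independent copies of a centred variable $\zeta$ depending on $n$. If $n\mathbb E\zeta^2\to\sigma^2$ and $n\mathbb E[\zeta^2\mathbf 1_{|\zeta|>\varepsilon}]\to0$ for every $\varepsilon>0$, then $\sum_i\zeta_i\xrightarrow{D}\mathcal N(0,\sigma^2)$. The case $\sigma=0$ follows from Chebyshev's inequality.

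The variable in the lemma is such a sum, with
$$\zeta=\eta-\mathbb E\eta,\qquad \eta=\frac{K\ell}{r_n}\,T'\Big(\frac{y-Y}{h_T}\Big).$$
Since $M(\ell U)$ is bounded, $n(\mathbb E\eta)^2=h_T\phi\,M(\ell U)^2\to0$. Conditioning on $X$ and changing variables,
$$n\mathbb E\eta^2=M\Big(K\ell^2\int T'(t)^2g^X(y-th_T)\,dt\Big).$$
By (H1)(ii), $|g^X(y+v)-g^X(y)|\le C\min(1,|v|)$, so the inner integral is $Rg^X(y)+o(1)$ by dominated convergence. Moreover, $\mathbb E[g^X(y)\mid\beta,\rho]=g^x(y)+o(1)$ by (H1)(iii). Hence (7) gives
$$n\mathbb E\zeta^2\to\Delta^2\kappa_V\,g^x(y)R.$$

For large $n$ we have $|\mathbb E\eta|\le\varepsilon/2$. Then $|\zeta|>\varepsilon$ implies $|\eta|>\varepsilon/2$ and $|\zeta|\le2|\eta|$. The same change of variables yields
$$n\mathbb E\big[\zeta^2\mathbf 1_{|\zeta|>\varepsilon}\big]\le C\int T'(t)^2\,\mathbf 1_{\{T'(t)>\varepsilon r_n/C\}}\,dt\to0,$$
because $R<\infty$ and $r_n\to\infty$. $\square$

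**Proof of Lemma 2.** A change of variables and Fubini's theorem give
$$\mathbb E(U\mid X)=\int T'(t)\,g^X(y-th_T)\,dt,\qquad \mathbb E(1-S\mid X)=\int T'(t)\,L^X(y-th_T)\,dt.$$
Let $F$ stand for $g^z$ or $L^z$, with $z\in B(x,r_0)$. By (H1)(ii), there is a bounded nondecreasing function $\omega$, independent of $z$, with $\omega(0+)=0$ and
$$\big|F(y+v)-F(y)-vF'(y)-\tfrac12v^2F''(y)\big|\le v^2\omega(|v|)\qquad(v\in\mathbb R).$$
For small $|v|$ this is Taylor's formula, and for the other $v$ it follows from the uniform bounds. By (H3)(ii) and dominated convergence, uniformly in $z$,
$$\int T'(t)F(y-th_T)\,dt=F(y)+\tfrac12\tau h_T^2F''(y)+o(h_T^2).$$

Take $F=g^X$, condition on $(\beta,\rho)$ and use (H1)(iii):
$$\mathbb E(U\mid\beta,\rho)=g^x(y)+\Lambda'h_Kb+\tfrac12\Lambda''h_K^2b^2+\tfrac12\tau h_T^2(g^x)''(y)+o(h_T^2+h_K^2).$$
The same expansion holds for $1-S$, with $L,G$ in place of $g,\Lambda$. Multiply both by $K\ell/\phi$ and take expectations. By (7), the terms linear in $b$ vanish exactly, and
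$$M(\ell U)=M(\ell)\big(g^x(y)+\delta_g\big),\qquad D=M(\ell)\big(1-L^x(y)-\delta_L\big),$$
where
$$\delta_g=\tfrac12\tau(g^x)''(y)h_T^2+\tfrac12\kappa_B\Lambda''h_K^2+o(h_T^2+h_K^2),$$
$$\delta_L=\tfrac12\tau(L^x)''(y)h_T^2+\tfrac12\kappa_BG''h_K^2+o(h_T^2+h_K^2).$$
Thus $D\to\Delta(1-L^x(y))$. Since $g^x(y)=h^x(y)(1-L^x(y))$, we obtain from (5)
$$B_n^*=\frac{\delta_g+h^x(y)\,\delta_L}{1-L^x(y)-\delta_L}=B_n(x,y)+o(h_T^2+h_K^2).\qquad\square$$

**Proof of Lemma 3.** As noted in Remark 2, (2) gives $\int u\,d\mu=0$. By (H1)(i), the function $m(r)=\mathbb E[\rho\mathbf 1_{|\rho|\le r}]$ is then $o(r\phi_x(r))$ as $r\to0$. For $|u|\le1$,
$$K(u)=K(1)-\int_0^1K'(t)\mathbf 1_{|u|\le t}\,dt.$$
Since $\phi_x$ is nondecreasing, it follows that
$$\mathbb E(\rho K)=K(1)\,m(h_K)-\int_0^1K'(t)\,m(th_K)\,dt=o(h_K\phi).$$
Therefore $Z_1=\lim\mathbb E(\rho K)/(h_K\phi)=0$. $\square$

## REFERENCES

[1] A. Baíllo, A. Grané, Local linear regression for functional predictor and scalar response, *J. Multivariate Anal.* **100** (2009) 102–111.

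[2] J. Barrientos-Marin, F. Ferraty, P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.* **22** (2010) 617–632.

[3] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, New York, 1995.

[4] O. Bouanani, A. Guendouzi, S. Chemikh, Limit law of the local linear estimate of the conditional hazard function for functional data, preprint.

[5] O. Bouanani, A. Laksaci, M. Rachdi, S. Rahmani, Asymptotic normality of some conditional nonparametric functional parameters in high-dimensional statistics, *Behaviormetrika* **46** (2019) 199–233.

[6] J. Demongeot, A. Laksaci, F. Madani, M. Rachdi, Functional data: local linear estimation of the conditional density and its application, *Statistics* **47** (2013) 26–44.

[7] J. Demongeot, A. Laksaci, M. Rachdi, S. Rahmani, On the local linear modelization of the conditional distribution for functional data, *Sankhya A* **76** (2014) 328–355.

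[8] M. Ezzahrioui, E. Ould-Saïd, Asymptotic normality of a nonparametric estimator of the conditional mode function for functional data, *J. Nonparametr. Stat.* **20** (2008) 3–18.

[9] J. Fan, I. Gijbels, *Local Polynomial Modelling and Its Applications*, Chapman and Hall, London, 1996.

[10] F. Ferraty, A. Mas, P. Vieu, Nonparametric regression on functional data: inference and practical aspects, *Aust. N. Z. J. Stat.* **49** (2007) 267–286.

[11] F. Ferraty, A. Rabhi, P. Vieu, Estimation non-paramétrique de la fonction de hasard avec variable explicative fonctionnelle, *Rev. Roumaine Math. Pures Appl.* **53** (2008) 1–18.

[12] F. Ferraty, P. Vieu, *Nonparametric Functional Data Analysis: Theory and Practice*, Springer, New York, 2006.

[13] A. Goutal, B. Mechab, O. Fetitah, T. Merouan, Asymptotic normality of the conditional hazard function in the local linear estimation under functional mixing data, *Appl. Appl. Math.* **17**(2) (2022), Article 3.

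[14] I. Massim, B. Mechab, Local linear estimation of the conditional hazard function, *Int. J. Stat. Econ.* **17** (2016) 1–11.

[15] T. Merouan, B. Mechab, I. Massim, Quadratic error of the conditional hazard function in the local linear estimation for functional data, *Afrika Statistika* **13**(3) (2018) 1759–1777.

[16] A. Quintela-del-Río, Hazard function given a functional variable: non-parametric estimation under strong mixing conditions, *J. Nonparametr. Stat.* **20** (2008) 413–430.

[17] J. Ramsay, B. Silverman, *Functional Data Analysis*, Springer, New York, 1997.

[18] G. S. Watson, M. R. Leadbetter, Hazard analysis I, *Biometrika* **51** (1964) 175–184; Hazard analysis II, *Sankhyā A* **26** (1964) 101–116.

[19] Z. Zhou, Z. Lin, Asymptotic normality of locally modelled regression estimator for functional data, *J. Nonparametr. Stat.* **28** (2016) 116–131.
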